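\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
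\newcommand{\df}{:=}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Harnack inequalities for diffusions with singular jumps]
{Harnack inequalities for diffusions with singular jumps\\ under a sharp reachability hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider uniformly elliptic jump diffusion operators on $\Rd$, $d\ge2$, with a uniformly continuous diffusion matrix, bounded measurable lower order terms, and an arbitrary L\'evy measure. The jumps are additive or, more generally, given by uniformly bi-Lipschitz maps. Their intensity may carry a measurable factor bounded away from zero and infinity. Harnack's inequality is known to fail for such operators when the equation is imposed on a ball. We prove that it holds, uniformly over radii at most one, once the equation is imposed on the set reachable from the ball in $\lfloor d/2\rfloor$ jumps. The parabolic inequality requires one more jump. Both numbers are optimal in every dimension, and no growth condition is placed on the solution. For merely measurable diffusion matrices the inequality fails even for entire solutions.

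As an application, we consider controlled diffusions with bounded compound Poisson jumps. Under any stable stationary Markov control, the expectation of every function integrable under the invariant measure converges to its mean. This can fail when the jumps are unbounded and the drift grows linearly.
\end{abstract}

\subjclass[2020]{Primary: 35B45, 35R09, 60J76. Secondary: 93E20, 60J45}
\keywords{Harnack inequality, jump diffusion, singular L\'evy measure, integro-differential equation, ergodic control}

\maketitle

\section{Introduction}

Harnack's inequality is a basic a priori estimate in the ergodic control of nondegenerate diffusions. It underlies both the vanishing discount method and the solvability of the Poisson equation \cite{ABG}. For diffusions with jumps it has been proved under regularity or comparability hypotheses on the jump kernel; see \cite{Foondun,CK,GK} and the recent preprint \cite{recent}. Without such hypotheses it can fail. This happens for stable processes \cite{BS,BC}, and already for the Laplacian in the plane perturbed by a single jump of fixed size \cite[Section~1]{ACPZ}. The L\'evy measures that come from service interruptions in queueing networks are singular. For this reason the control theory in \cite{ACPZ,APZ,AB} was built on Lyapunov barriers instead.

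In the example of \cite{ACPZ}, the equation holds in a ball, and the solution is given a spike at the place where the jump lands. In a control problem the equation holds at that place as well. One may therefore ask how far the equation has to extend for Harnack's inequality to return, if it returns at all.

We show that the answer is a number of jumps which depends only on the dimension. Consider, for $d\ge2$,
\begin{equation*}
\Ag u\,=\,a^{ij}\partial_{ij}u+b^i\partial_iu+cu
+\int\bigl(u(x+\xi)-u(x)-\Ind_{\{\abs\xi<1\}}\langle\xi,\nabla u(x)\rangle\bigr)\,\nu(\D\xi)\,.
\end{equation*}
Here $a$ is bounded, uniformly elliptic and uniformly continuous, $b$ and $c$ are bounded and measurable, and $\nu$ is any L\'evy measure. Let $S=\{0\}\cup\supp\nu$ and $r\le1$. Theorem~\ref{T5.1} asserts that every $u\ge0$ on $\Rd$ satisfies
\begin{equation}\label{E1.1}
\Ag u=0\ \text{ in }\ B_{2r}+\underbrace{S+\dots+S}_{\lfloor d/2\rfloor}
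\qquad\Longrightarrow\qquad
\sup_{B_r}\,u\,\le\,C\,\inf_{B_r}\,u\,.
\end{equation}
The parabolic inequality holds with $\lfloor d/2\rfloor+1$ summands. The measure $\nu$ may be atomic or infinite, and needs neither symmetry nor moments. The bounds on the coefficients are required only where the equation is imposed. The theorem also covers state-dependent jumps given by bi-Lipschitz maps, with measurable intensities bounded above and below.

In particular, all nonnegative entire solutions obey Harnack's inequality, whatever their growth. Corollary~\ref{C5.1} derives from this a logarithmic gradient bound and a theorem of Widder type. For constant coefficients, nonnegative entire solutions can be described through Deny's theorem \cite{Deny}, but that approach depends on translation invariance.

Theorem~\ref{T6.1} shows that neither number of jumps can be lowered in any dimension $d\ge2$. Theorem~\ref{T6.2} shows that, in contrast with the theory of Krylov and Safonov \cite{KS}, the continuity of $a$ cannot be replaced by measurability. This is so even when the equation holds on all of $\Rd$ and $\nu$ is a point mass.

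We also answer a question that arises in \cite[Section~7]{APZ}. A positive recurrent nondegenerate diffusion with invariant law $\mu$ satisfies $\Exp_x[f(X_t)]\to\mu(f)$ for $\mu$-integrable $f$ \cite[Proposition~2.6]{IS}. This property supports the spatial truncation method of \cite{ABP}, and was unavailable in \cite{APZ} for lack of a Harnack inequality. We prove it for the model of \cite{APZ}, under every stable stationary Markov control, when the jumps are bounded (Theorem~\ref{T7.1}). We then show that it is false in the full generality of that model (Theorem~\ref{T7.2}).

The proof of \eqref{E1.1} rests on one observation. Suppose that the $L^p$ average of $u$ is controlled by its infimum on every ball where a jump can land, with $p>1$. By Minkowski's inequality the large jump term of the equation has the same property, however singular $\nu$ is. The infimum of this term is controlled by $u$ itself. The $W^{2,p}$ estimate then yields the original property on the ball where the jump starts, with a larger exponent. Each jump gains two derivatives, and the induction starts from a weak Harnack inequality with any exponent below $d/(d-2)$.

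Several ingredients have antecedents. A bootstrap by the Minkowski and Sobolev inequalities is used in \cite[Section~2.3]{ACPZ} to show that invariant densities are H\"older continuous when $\nu$ is finite and compactly supported. The treatment of small jumps as a perturbation in $L^p$ follows \cite{GM}. Maximum principles and a weak Harnack inequality with a small exponent, for general L\'evy measures, appear in \cite{MS,Mou}. The range $p<d/(d-2)$ is classical for local equations in divergence form \cite{Trudinger}. We reach it by combining the covering argument of \cite{KS} with a perturbation argument in the spirit of \cite{Caffarelli}.

\subsection{Organization of the paper}
Section~\ref{S2} describes the operators and Section~\ref{S3} gives examples. Section~\ref{S4} contains the local estimates and the weak Harnack inequality. The main theorem is proved in Section~\ref{S5} and its sharpness in Section~\ref{S6}. Section~\ref{S7} treats controlled jump diffusions.

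\subsection{Notation}
We assume $d\ge2$ throughout and sum over repeated indices. We write $B_s(x)$ for an open ball, $\abs{A}$ for Lebesgue measure, and $\RR^l_*\df\RR^l\setminus\{0\}$. Space-time points are denoted by $z=(t,x)$. The cylinder
\begin{equation*}
Q_s(z)\,\df\,(t-s^2,t+s^2)\times B_s(x)
\end{equation*}
is the ball of radius $s$ in the metric $\abs{x-x'}\vee\abs{t-t'}^{1/2}$. We also use the delayed cylinders
\begin{equation*}
Q_s^{\tau,K}(z)\,\df\,(t+\tau s^2,\,t+K^2s^2)\times B_{Ks}(x)\,,\qquad K^2>\tau\,.
\end{equation*}
Centers at the origin are omitted. The averaged norm is $\norm{u}_{p;Q}\df\abs{Q}^{-1/p}\norm{u}_{L^p(Q)}$ for $p\le\infty$. The space $W^{1,2}_p$ consists of the functions with $u,\partial_tu,\nabla u,\nabla^2u\in L^p$. We use the $L^p$ theory and the embedding theorems for local parabolic operators as found in \cite{LSU}.

\section{The model and assumptions}\label{S2}

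Let $\Pi$ be a measure on $\RR^l_*$ and $g\colon\Rd\times\RR^l_*\to\Rd$ a Borel map, and put $J_\xi(x)\df x+g(x,\xi)$. We study the operator
\begin{equation}\label{E-A}
\begin{aligned}
\Ag u(t,x)\,\df\,{}&a^{ij}(t,x)\partial_{ij}u+b^i(t,x)\partial_iu+c(t,x)u\\
&+\int_{\RR^l_*}\Bigl(u\bigl(t,J_\xi(x)\bigr)-u(t,x)
-\Ind_{\{\abs\xi<1\}}\bigl\langle g(x,\xi),\nabla u(t,x)\bigr\rangle\Bigr)\,k(t,x,\xi)\,\Pi(\D\xi)\,,
\end{aligned}
\end{equation}
whose coefficients are Borel measurable. Let $D\subset\Rd$ be open and let $I$ be an open interval.

\begin{assumption}\label{A2.1}
There are a constant $\Lambda\ge1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ for which the following hold.
\begin{enumerate}
\item[(i)] On $I\times D$ the matrix $a$ is symmetric with eigenvalues in $[\Lambda^{-1},\Lambda]$, and
\begin{equation*}
\abs{a(t,x)-a(t',x')}\le\omega\bigl(\abs{x-x'}\vee\abs{t-t'}^{1/2}\bigr)\,,\qquad
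\abs b,\abs c\le\Lambda\,,\qquad \Lambda^{-1}\le k\le\Lambda\,.
\end{equation*}
\item[(ii)] $\int(1\wedge\abs\xi^2)\,\Pi(\D\xi)\le\Lambda$, and $\int_{\{\abs\xi<s\}}\abs\xi^2\,\Pi(\D\xi)\le\omega(s)$ for $s\le1$.
\item[(iii)] $\Lambda^{-1}\abs{x-y}\le\abs{J_\xi(x)-J_\xi(y)}\le\Lambda\abs{x-y}$ for all $x,y,\xi$. For $\abs\xi<1$, the supremum norm and the Lipschitz constant of $g(\cdot,\xi)$ are at most $\Lambda\abs\xi$.
\end{enumerate}
\end{assumption}

Every L\'evy measure satisfies (ii) for some $\Lambda$ and $\omega$. Condition (iii) is automatic for additive jumps, $g(x,\xi)=\xi$. By (iii) and invariance of domain, each $J_\xi$ is a homeomorphism of $\Rd$ onto itself, and
\begin{equation}\label{E-balls}
B_{s/\Lambda}\bigl(J_\xi(x)\bigr)\,\subset\,J_\xi\bigl(B_s(x)\bigr)\,\subset\,B_{\Lambda s}\bigl(J_\xi(x)\bigr)\,.
\end{equation}

\begin{definition}
A \emph{nonnegative solution} of $\partial_tu-\Ag u=f$ in $I\times D$ is a Borel function $u\colon I\times\Rd\to[0,\infty)$ which is continuous and locally of class $W^{1,2}_{d+1}$ in $I\times D$, and satisfies the equation a.e.\ there. A \emph{nonnegative supersolution} satisfies $\partial_tu-\Ag u\ge0$ instead. We call $u$ \emph{stationary} if it does not depend on $t$.
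\end{definition}

For such $u$, the part of the integral in \eqref{E-A} with small $\abs\xi$ converges absolutely a.e.\ (see the proof of Lemma~\ref{L4.1}), and the rest is bounded below. Thus $\Ag u$ is defined a.e., with values in $(-\infty,\infty]$. Outside $D$ nothing is assumed about $u$ beyond its sign.

\begin{definition}
For $A\subset\Rd$ and $j\ge0$, the set \emph{reachable from $A$ in $j$ jumps} is
\begin{equation*}
\cR_j(A)\,\df\,\bigcup\,\bigl\{J_{\xi_i}\circ\dots\circ J_{\xi_1}(A)\,\colon\,0\le i\le j,\ \ \xi_1,\dots,\xi_i\in\supp\Pi\bigr\}\,.
\end{equation*}
\end{definition}

This set contains $A$ and is open if $A$ is. Moreover $\cR_j(J_\xi(A))\subset\cR_{j+1}(A)$ for $\xi\in\supp\Pi$.

\section{Examples}\label{S3}

\begin{example}\label{Ex3.1}
(Additive noise.) Let $g(x,\xi)=\xi$ and $\Pi=\nu$. Then $\cR_j(A)=A+S+\dots+S$, with $j$ copies of $S=\{0\}\cup\supp\nu$. If $\nu$ is supported in $\bar B_\rho$, this set lies within distance $j\rho$ of $A$, so our results need only local bounds on the coefficients. If $\nu$ is a point mass and $d\in\{2,3\}$, the set in \eqref{E1.1} is a union of two balls. The counterexample of \cite{ACPZ} therefore disappears when the equation is imposed on one more ball.
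\end{example}

\begin{example}
(Bellman equations.) Suppose that $b$, $c$, $k$ and $f$ depend on a control parameter $\zeta$, with bounds uniform in $\zeta$. A solution of $\min_\zeta\,[\Ag_\zeta u+f_\zeta]=0$ solves a linear equation of the form considered here, obtained by inserting a measurable selector from the minimizer. This includes discounted equations with bounded cost, and risk-sensitive eigenvalue equations in which the jump size is not controlled.
\end{example}

\begin{example}
(Networks with service interruptions.) In the models of \cite[Section~3]{APZ}, the matrix $a$ is constant, the drift grows linearly, and $\nu$ is a finite measure on a ray. If the interruptions have bounded length, then by Example~\ref{Ex3.1} our results apply on every ball, uniformly over all Markov controls. If not, the drift is in general unbounded on the reachable set, and these models are not covered.
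\end{example}

\section{The weak Harnack inequality}\label{S4}

In this section and in Lemma~\ref{L5.1} we fix $r\in(0,1]$. Assumption~\ref{A2.1} is in force on every set where an equation or inequality is considered, with the bound on $c$ relaxed to
\begin{equation}\label{E-c}
\abs c\,\le\,3\Lambda r^{-2}\,.
\end{equation}
Constants depend only on $d$, $\Lambda$, $\omega$ and the parameters named in each statement, and never on $r$. To treat elliptic and parabolic equations together, we set
\begin{equation*}
n\df d\quad\text{if $u$ is stationary}\,,\qquad n\df d+2\quad\text{in general}\,,
\end{equation*}
and read $\frac n{n-2}$ as $\infty$ when $n=2$.

For $s\in(0,r]$ define the large jump operator
\begin{equation*}
\cT_su(t,x)\,\df\,\int_{\{\abs\xi\ge s/(2\Lambda)\}}u\bigl(t,J_\xi(x)\bigr)\,k(t,x,\xi)\,\Pi(\D\xi)\,.
\end{equation*}
To work \emph{at scale $s$} around $z_0=(t_0,x_0)$ means to substitute $(t_0+s^2t,x_0+sx)$ for $(t,x)$. This turns $s^2(\Ag-\cT_s)$ into an operator
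\begin{equation*}
\Lg v\,=\,a^{ij}\partial_{ij}v+\hat b^i\partial_iv+\hat cv+\cJ v\,,
\end{equation*}
where
\begin{gather*}
\hat b=s\Bigl(b-\int_{\{s/(2\Lambda)\le\abs\xi<1\}}gk\,\D\Pi\Bigr)\,,\qquad
\hat c=s^2\Bigl(c-\int_{\{\abs\xi\ge s/(2\Lambda)\}}k\,\D\Pi\Bigr)\,,\\
\cJ v=s^2\int_{\{\abs\xi<s/(2\Lambda)\}}\bigl(v(t,x+\hat g)-v(t,x)-\langle\hat g,\nabla v(t,x)\rangle\bigr)\,k\,\D\Pi\,,
\end{gather*}
and $\hat g(x,\xi)=s^{-1}g(x_0+sx,\xi)$. In the last integral $\abs{\hat g}\le\gamma(\xi)\df\Lambda\abs\xi/s\le\frac12$, and $\hat g(\cdot,\xi)$ has Lipschitz constant at most $\frac12$. With $a_0\df a(z_0)$, we let
\begin{equation*}
\cH\,\df\,\partial_t-a_0^{ij}\partial_{ij}\,,\qquad \cE\,\df\,\Lg-a_0^{ij}\partial_{ij}\,,
\end{equation*}
so that $\partial_t-\Lg=\cH-\cE$. At scale $s$, a nonnegative supersolution satisfies
\begin{equation}\label{E-super}
\partial_tu-\Lg u\,\ge\,s^2\,\cT_su\,\ge\,0\,,
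\end{equation}
and the first inequality is an equality for solutions of $\partial_tu=\Ag u$.

\subsection{Local estimates}
We first check that $\cE$ is small at small scales.

\begin{lemma}\label{L4.1}
For all $N\ge2$ and $\epsilon>0$ there is $\delta>0$ such that the following hold at every scale $s\le\delta r$. On $Q_N$ we have $\abs{a-a_0}+\abs{\hat b}+\abs{\hat c}\le\epsilon$. For $1\le p<\infty$, $R\le N-1$, $\rho\in(0,\frac12]$ and each time $\abs t<N^2$,
\begin{equation}\label{E-J}
\norm{\cJ v}_{L^p(B_R)}\le\epsilon\Bigl(\norm{\nabla^2v}_{L^p(B_{R+\rho})}
+\rho^{-1}\norm{\nabla v}_{L^p(B_R)}+\rho^{-2}\norm v_{L^p(B_{R+1})}\Bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
We have $\abs{a-a_0}\le\omega(N\delta)$. Splitting the integrals at $\abs\xi=\sqrt s$ gives
\begin{equation*}
s\int_{\{s/(2\Lambda)\le\abs\xi<1\}}\abs\xi\,\D\Pi+s^2\,\Pi\bigl(\abs\xi\ge s/(2\Lambda)\bigr)
\,\le\,6\Lambda^2\omega(\sqrt s)+2\Lambda\sqrt s\,.
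\end{equation*}
Together with \eqref{E-c}, this bounds $\hat b$ and $\hat c$.

For $\theta\in[0,1]$, the map $x\mapsto x+\theta\hat g(x,\xi)$ is injective and its Jacobian is at least $2^{-d}$. Consider the $L^p(B_R)$ norm of $v(\cdot+\hat g)-v-\langle\hat g,\nabla v\rangle$. If $\gamma(\xi)\le\rho$, Taylor's formula bounds it by $C\gamma^2\norm{\nabla^2v}_{L^p(B_{R+\rho})}$. If $\gamma(\xi)>\rho$, the triangle inequality bounds it by
\begin{equation*}
C\gamma^2\bigl(\rho^{-1}\norm{\nabla v}_{L^p(B_R)}+\rho^{-2}\norm v_{L^p(B_{R+1})}\bigr)\,.
\end{equation*}
Since $s^2\int_{\{\abs\xi<s\}}\gamma^2\,\D\Pi\le\Lambda^2\omega(s)$, Minkowski's inequality yields \eqref{E-J}.
\end{proof}

Next comes a maximum principle. The proof is that of Tso \cite{Tso}, with the remark that $\cJ$ has a sign on the contact set; compare \cite{MS}.

\begin{lemma}\label{L4.2}
For $R\ge2$ there are $C,\delta>0$ with the following property at every scale $s\le\delta r$. If $v\in W^{1,2}_{d+1}(Q_{R+1})$ is nonpositive wherever $t\le-1$ or $\abs x\ge R$, then
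\begin{equation*}
\sup_{Q_R}\,v\,\le\,C\,\norm{(\partial_tv-\Lg v)^+}_{L^{d+1}(Q_R\cap\{v>0\})}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Approximate $v$ in $W^{1,2}_{d+1}(Q_{R+1})$, hence uniformly, by functions $v_i$ that are smooth up to the boundary. After subtracting $\norm{v_i-v}_\infty$ we have $v_i\le v$. By Lemma~\ref{L4.1}, $\Lg v_i\to\Lg v$ in $L^{d+1}(Q_R)$. So we may assume that $v$ is smooth.

Suppose $M\df\sup_{Q_R}v>0$. Let $\Sigma$ be the set of $(t,x)\in Q_R$ at which $v>0$, $\abs{\nabla v}\le M$, $\partial_tv\ge0$, and $v(t,\cdot)$ lies below its tangent plane at $x$ throughout $B_{R+1}$.

Take $h\in(\frac M2,\frac{3M}4)$ and $y\in\Rd$ with $\abs y<\frac M{8(R+1)}$. The affine function $h+\langle y,x\rangle$ takes values in $(0,M)$ on $\bar B_{R+1}$. At the first time when $v(t,\cdot)$ touches it, the contact point belongs to $\Sigma$. Hence the image of $\Sigma$ under the map $(v-\langle x,\nabla v\rangle,\nabla v)$ contains all such pairs $(h,y)$. The Jacobian of this map is $\partial_tv\,\det\nabla^2v$, and $\nabla^2v\le0$ on $\Sigma$. By the area formula and the inequality of arithmetic and geometric means,
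\begin{equation*}
M\,\le\,C\,\norm{\partial_tv-a^{ij}\partial_{ij}v}_{L^{d+1}(\Sigma)}\,.
\end{equation*}
On $\Sigma$ we have $\cJ v\le0$, because $\abs{\hat g}\le\frac12$. Thus $0\le\partial_tv-a^{ij}\partial_{ij}v\le\partial_tv-\Lg v+\epsilon M$ there. The last term is absorbed when $\epsilon$ is small.
\end{proof}

\begin{lemma}\label{L4.3}
For $p\in(1,\infty)$ there are $C,\delta>0$ such that, at every scale $s\le\delta r$, all $v\in W^{1,2}_p(Q_3)$ satisfy
\begin{equation*}
\norm v_{W^{1,2}_p(Q_1)}\,\le\,C\bigl(\norm{\partial_tv-\Lg v}_{L^p(Q_2)}+\norm v_{L^p(Q_3)}\bigr)\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let $F$ be the sum in parentheses, and put $\Phi(R)\df\norm{\partial_tv}_{L^p(Q_R)}+\norm{\nabla^2v}_{L^p(Q_R)}$. Let $1\le R<R+2\rho\le2$. The Calder\'on--Zygmund estimate for $\cH$, applied to $v$ times a cutoff function, gives
\begin{equation*}
\Phi(R)\,\le\,C\bigl(\norm{\cH v}_{L^p(Q_{R+\rho})}+\rho^{-1}\norm{\nabla v}_{L^p(Q_{R+\rho})}+\rho^{-2}F\bigr)\,.
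\end{equation*}
We write $\cH v=\partial_tv-\Lg v+\cE v$ and estimate $\cE v$ by Lemma~\ref{L4.1}. By interpolation,
$\rho^{-1}\norm{\nabla v}_{L^p(Q_{R+\rho})}\le\epsilon\,\Phi(R+\rho)+C_\epsilon\rho^{-2}F$.
For small $\epsilon$ we obtain
\begin{equation*}
\Phi(R)\,\le\,\tfrac18\,\Phi(R+2\rho)+C\rho^{-2}F\,.
\end{equation*}
Since $\Phi(2)<\infty$, iteration along $R_i=2-2^{-i}$ gives $\Phi(1)\le CF\sum_i8^{-i}4^i$. Interpolation bounds the gradient.
\end{proof}

\subsection{Lower bounds for supersolutions}
In the next lemma it is essential that $c_0$ does not depend on $\eta$.

\begin{lemma}\label{L4.4}
Let $K\ge2$ and $1<q<\frac n{n-2}$. There are $N,c_0>0$, and for each $\eta\in(0,1]$ there is $\delta>0$, with the following property. Let $s\le\delta r$ and let $u$ be a nonnegative supersolution in $Q_{Ns}(z)$.
\begin{enumerate}
\item[(a)] If $\lambda>0$ and $\abs{\{u\ge\lambda\}\cap Q_s(z)}\ge\eta\abs{Q_s}$, then $u\ge c_0\,\eta^{1/q}\lambda$ on $Q_s^{2,K}(z)$.
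\item[(b)] $u\ge c_0\,s^2\inf_{Q_s(z)}\cT_su$ on $Q_s^{2,K}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work at scale $s$ around $z$. For (a), take $\lambda=1$ and choose $E\subset\{u\ge1\}\cap Q_1$ with $\abs E=\eta\abs{Q_1}$. If $u$ is stationary, choose it of the form $(-1,1)\times E'$. Let $\Gamma$ be the fundamental solution of $\cH$, and let $w\df\Gamma*\Ind_E$ be the space-time convolution. Then $\cH w=\Ind_E$, and $w=0$ for $t\le-1$.

The kernel $\Gamma$ is bounded below on $[1,K^2+1]\times B_{K+1}$, and $\Gamma(t,x)\le C\abs x^{-d}$. So there are $c_1>0$ and $R\ge K$, independent of $\eta$, such that
\begin{equation}\label{E-w}
w\ge3c_1\eta\ \text{ on }Q_1^{2,K}\,,\qquad w\le c_1\eta\ \text{ for }\abs x\ge R\,.
\end{equation}
Put $N=R+2$. By the Calder\'on--Zygmund estimate, $\norm w_{W^{1,2}_{d+1}(Q_N)}\le C$. We also have
\begin{equation*}
w\,\le\,M\df C\eta^{1-1/q}\quad\text{on }Q_N\,.
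\end{equation*}
To see this, note that $\norm{\Gamma(t,\cdot)}_{L^q(\Rd)}\le Ct^{-\frac d2(1-\frac1q)}$. For $q<\frac{d+2}d$, the $q$th power of this bound is integrable at $t=0$, and we apply H\"older's inequality in space-time. For $q<\frac d{d-2}$, the bound itself is integrable, and in the stationary case we apply H\"older's inequality on $E'$.

Let $v\df w-c_1\eta-Mu$. It is nonpositive for $t\le-1$, for $\abs x\ge R$, and on $E$. On the set $\{v>0\}$, \eqref{E-super} therefore gives
\begin{equation}\label{E-v}
\partial_tv-\Lg v\,\le\,-\cE(w-c_1\eta)\,.
\end{equation}
By Lemmas~\ref{L4.1} and~\ref{L4.2}, $\sup_{Q_R}v\le C\epsilon$. We choose $\delta$ so that $C\epsilon\le c_1\eta$. Then \eqref{E-w} yields $Mu\ge c_1\eta$ on $Q_1^{2,K}$, which proves (a).

For (b), let $\phi\df s^2\inf_{Q_s(z)}\cT_su$. It is finite by \eqref{E-super}, and we may assume that it is positive. Take $E=Q_1$, $\eta=1$ and $v\df w-c_1-u/\phi$. Since $\partial_tu-\Lg u\ge\phi\Ind_E$, inequality \eqref{E-v} holds again. As before, $u/\phi\ge c_1$ on $Q_1^{2,K}$.
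\end{proof}

\begin{theorem}\label{T4.1}
Let $1\le p<\frac n{n-2}$ and $K^2>8$. There are $C,N,\delta>0$ such that, for $s\le\delta r$, every nonnegative supersolution in $Q_{Ns}(z)$ satisfies
\begin{equation*}
\norm u_{p;Q_s(z)}\,\le\,C\inf_{Q_s^{8,K}(z)}u\,.
\end{equation*}
\end{theorem}

\begin{proof}
We work at scale $s$ around $z$. Fix $p<p'<q<\frac n{n-2}$, and let $c_0$ be the constant of Lemma~\ref{L4.4} with $2$ in place of $K$. Set
\begin{equation*}
\theta\df c_0\eta^{1/q}\,,\qquad G\df\bigl(4\cdot5^{d+2}\eta\bigr)^{-1}\,.
\end{equation*}
Since $p'<q$, we can fix $\eta$ so small that $G\ge2^{d+2}$ and $\theta\ge G^{-1/p'}$. For a set $A$ of positive measure, define $\rho_A$ by $\eta\abs{Q_{\rho_A}}=\abs A$. We take $N$ large and $\delta$ small enough for the two uses of Lemma~\ref{L4.4} below.

We claim that if $A\subset\{u\ge\lambda\}\cap Q_2$ and $\rho_A\le\frac14$, then there is a set $A'\subset\{u\ge\theta\lambda\}$ which lies within distance $2\rho_A$ of $A$ and has measure $G\abs A$.

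For a density point $y\in A$, let $\rho(y)$ be the largest $\rho$ with $\abs{A\cap Q_\rho(y)}\ge\eta\abs{Q_\rho}$. Then $0<\rho(y)\le\rho_A$. Vitali's lemma provides points $y_i$, with $\rho_i=\rho(y_i)$, such that the cylinders $Q_{2\rho_i}(y_i)$ are disjoint and the cylinders $Q_{10\rho_i}(y_i)$ cover almost all of $A$. The set $Q^{2,2}_{\rho_i}(y_i)$ is one quarter of $Q_{2\rho_i}(y_i)$. By the maximality of $\rho_i$,
\begin{equation*}
\abs A\,\le\,\eta\sum_i\abs{Q_{10\rho_i}}\,=\,G^{-1}\Bigl|\bigcup_iQ^{2,2}_{\rho_i}(y_i)\Bigr|\,.
\end{equation*}
Lemma~\ref{L4.4}(a) gives $u\ge\theta\lambda$ on this union. A subset of it with the right measure proves the claim.

Now let $A_0\df\{u\ge\lambda\}\cap Q_1$ have positive measure. Define $A_{i+1}\df A_i'$ as long as $\rho_{A_i}\le\frac14$. The radii $\rho_{A_i}$ at least double at each step. So the total displacement is at most $1$, and all these sets stay in $Q_2$. The last set $A_i$ satisfies $\abs{A_i}>\eta\abs{Q_{1/4}}$, and $u\ge\theta^i\lambda$ on it. We apply Lemma~\ref{L4.4}(a) in $Q_2$, with the fixed density $\eta\abs{Q_{1/4}}/\abs{Q_2}$, and get $\theta^i\lambda\le C\inf_{Q_1^{8,K}}u$. Since $G^i\abs{A_0}=\abs{A_i}\le\abs{Q_2}$, we have $\theta^i\ge(\abs{A_0}/\abs{Q_2})^{1/p'}$. Therefore
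\begin{equation*}
\lambda\,\bigl|\{u\ge\lambda\}\cap Q_1\bigr|^{1/p'}\,\le\,C\inf_{Q_1^{8,K}}u\qquad\text{for all }\lambda>0\,.
\end{equation*}
As $p<p'$, integration in $\lambda$ gives the result.
\end{proof}

\section{The Harnack inequalities}\label{S5}

Put $m\df\lfloor n/2\rfloor$, and for $0\le j\le m$ let
\begin{equation*}
p_j\,\df\,\frac{m+1}{m-j}\,,\qquad \tau_j\,\df\,8\,(9\Lambda^2)^j\,.
\end{equation*}
Since $2(m+1)>n$ and $1\le m\le d$, we have
\begin{equation}\label{E-p}
1<p_0<\frac n{n-2}\,,\qquad \frac1{p_j}-\frac1{p_{j+1}}<\frac2n\,,\qquad p_{m-1}\le d+1\,,\qquad p_m=\infty\,.
\end{equation}
The next lemma shows that each jump improves the exponent in Theorem~\ref{T4.1}.

\begin{lemma}\label{L5.1}
Let $0\le j\le m$ and $K^2>\tau_j$. There are $C,N,\delta>0$ with the following property. If $z=(t,x)$, $s\le\delta r$, and $u$ is a nonnegative solution of $\partial_tu=\Ag u$ in $(t-N^2s^2,t+N^2s^2)\times\cR_j\bigl(B_{Ns}(x)\bigr)$, then
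\begin{equation}\label{E-ind}
\norm u_{p_j;Q_s(z)}\,\le\,C\inf_{Q_s^{\tau_j,K}(z)}u\,.
\end{equation}
\end{lemma}

\begin{proof}
For $j=0$ this is Theorem~\ref{T4.1}. Assume the statement for some $j<m$ and all $K$. Let $K^2>\tau_{j+1}$, and let $u$ satisfy the hypothesis for $j+1$ with $N$ large and $\delta$ small.

By \eqref{E-p}, $W^{1,2}_{p_j}(Q_1)$ embeds in $L^{p_{j+1}}(Q_1)$ when $n=d+2$, and $W^{2,p_j}(B_1)$ embeds in $L^{p_{j+1}}(B_1)$ when $n=d$. In both cases Lemma~\ref{L4.3} gives
\begin{equation}\label{E-step}
\norm u_{p_{j+1};Q_s(z)}\,\le\,C\norm u_{p_j;Q_{3s}(z)}+Cs^2\norm{\cT_su}_{p_j;Q_{2s}(z)}\,.
\end{equation}
Let $Q^*\df Q_s^{\tau_{j+1},K}(z)$. Since $Q^*\subset Q_{3s}^{\tau_j,K}(z)$, the induction hypothesis bounds the first term on the right by $C\inf_{Q^*}u$.

For the second term, fix $\xi\in\supp\Pi$ and put $z_\xi\df(t,J_\xi(x))$. Let $N'$ be the constant in the induction hypothesis for $K'\df\sqrt{\tau_j+1}$. By \eqref{E-balls},
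\begin{equation*}
\cR_j\bigl(B_{2\Lambda N's}(J_\xi(x))\bigr)\,\subset\,\cR_{j+1}\bigl(B_{2\Lambda^2N's}(x)\bigr)\,.
\end{equation*}
So if $N\ge2\Lambda^2N'$, then \eqref{E-ind} applies at $z_\xi$ with radius $2\Lambda s$, and its constant does not depend on $\xi$. Define
\begin{equation*}
\hat z\,\df\,\bigl(t+(4\Lambda^2\tau_j+1)s^2,\;x\bigr)\,.
\end{equation*}
For every $(t',y)\in Q_s(\hat z)$, the point $(t',J_\xi(y))$ lies in $Q_{2\Lambda s}^{\tau_j,K'}(z_\xi)$. A change of variables and \eqref{E-ind} thus give
\begin{equation*}
\bigl\lVert u\bigl(\cdot,J_\xi(\cdot)\bigr)\bigr\rVert_{p_j;Q_{2s}(z)}
\,\le\,C\norm u_{p_j;Q_{2\Lambda s}(z_\xi)}\,\le\,C\,u\bigl(t',J_\xi(y)\bigr)\,.
\end{equation*}
We keep $(t',y)$ fixed and integrate against $\Pi$ over $\{\abs\xi\ge s/(2\Lambda)\}$. Minkowski's inequality and the two bounds on $k$ yield
\begin{equation}\label{E-key}
\norm{\cT_su}_{p_j;Q_{2s}(z)}\,\le\,C\inf_{Q_s(\hat z)}\cT_su\,.
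\end{equation}
Finally, $Q^*\subset Q_s^{2,K}(\hat z)$ because $\tau_{j+1}\ge4\Lambda^2\tau_j+3$. By Lemma~\ref{L4.4}(b), the right-hand side of \eqref{E-key} is at most $Cs^{-2}\inf_{Q^*}u$. Inserting this in \eqref{E-step} proves \eqref{E-ind} for $j+1$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{T5.1}
There is $C=C(d,\Lambda,\omega)$ such that the following hold for all $x_0\in\Rd$, $r\in(0,1]$ and bounded $f$. In each part, Assumption~\ref{A2.1} is imposed on the set where the equation holds.
\begin{enumerate}
\item[(a)] Every nonnegative stationary solution of $-\Ag u=f$ in $\cR_{\lfloor d/2\rfloor}\bigl(B_{2r}(x_0)\bigr)$ satisfies
\begin{equation*}
\sup_{B_r(x_0)}u\,\le\,C\Bigl(\inf_{B_r(x_0)}u+r^2\norm f_\infty\Bigr)\,.
\end{equation*}
\item[(b)] Every nonnegative solution of $\partial_tu-\Ag u=f$ in $(0,5r^2)\times\cR_{\lfloor d/2\rfloor+1}\bigl(B_{2r}(x_0)\bigr)$ satisfies
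\begin{equation*}
\sup_{[r^2,2r^2]\times B_r(x_0)}u\,\le\,C\Bigl(\inf_{[3r^2,4r^2]\times B_r(x_0)}u+r^2\norm f_\infty\Bigr)\,.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts the number of jumps equals $m=\lfloor n/2\rfloor$. If $\kappa\df r^2\norm f_\infty>0$, then $u+\kappa$ solves the homogeneous equation with $c$ replaced by $c+(f-c\kappa)/(u+\kappa)$. This coefficient satisfies \eqref{E-c}. So it is enough to treat $f=0$ under \eqref{E-c}.

We use Lemma~\ref{L5.1} with $j=m$ and $K^2=\tau_m+2$. Since $p_m=\infty$, it gives
\begin{equation}\label{E-chain}
u(t,x)\,\le\,C\,u\bigl(t+(\tau_m+1)s^2,\,y\bigr)
\end{equation}
for $(t,x)\in[r^2,4r^2]\times B_r(x_0)$, $\abs{y-x}\le s$ and $s\le(\delta\wedge N^{-1})r$.

Let $t\in[r^2,2r^2]$, $t'\in[3r^2,4r^2]$ and $x,x'\in B_r(x_0)$. Divide the segment from $(t,x)$ to $(t',x')$ into $L$ equal parts, and define $s$ by $(\tau_m+1)s^2=(t'-t)/L$. Then $s$ is comparable to $r/\sqrt L$, while the spatial steps are at most $2r/L$. So for a large $L=L(d,\Lambda,\omega)$, inequality \eqref{E-chain} applies to every step. Hence $u(t,x)\le C^Lu(t',x')$, which proves both parts.
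\end{proof}

\subsection{Entire solutions}
Since Theorem~\ref{T5.1} has no growth hypothesis, it applies to the whole cone of nonnegative entire solutions. Part (b) below goes back to Widder \cite{Widder} for the heat equation. Deriving such results from a uniform Harnack inequality is an idea of Kor\'anyi and Taylor \cite{KT}.

\begin{corollary}\label{C5.1}
Suppose that Assumption~\ref{A2.1} holds with $D=\Rd$ and that the coefficients do not depend on $t$.
\begin{enumerate}
\item[(a)] Every nonnegative solution of $\Ag u=0$ in $\Rd$ satisfies $\abs{\nabla u}\le Cu$, with $C=C(d,\Lambda,\omega)$.
\item[(b)] Every nonnegative solution of $\partial_tu=\Ag u$ in $\RR\times\Rd$ satisfies $u(t,x)^2\le u(t-h,x)\,u(t+h,x)$ for all $h>0$. In particular, if it vanishes at $t=0$, then it vanishes identically.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Fix a small $s=s(d,\Lambda,\omega)$. Theorem~\ref{T5.1}(a) on the balls $B_{2\Lambda s}(J_\xi(x))$, followed by Lemma~\ref{L4.4}(b), gives
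\begin{equation*}
\sup_{B_{2s}(x)}\cT_su\,\le\,C\inf_{B_s(x)}\cT_su\,\le\,Cu(x)\,.
\end{equation*}
Also $\sup_{B_{3s}(x)}u\le Cu(x)$. Now apply Lemma~\ref{L4.3} with $p=d+1$ and the embedding $W^{2,d+1}\subset C^1$.

(b) Let $\Theta u(t,x)\df u(t-h,x)$. By Theorem~\ref{T5.1}(b) there is $C_h$ such that $\Theta u\le C_hu$ for every nonnegative entire solution. So the operator $1-C_h^{-1}\Theta$ preserves the cone of such solutions, and so do its powers. This means that the sequence $\alpha_i\df C_h^{-i}u(t+h-ih,x)$, $i\ge0$, is completely monotone. By Hausdorff's theorem it is the moment sequence of a positive measure on $[0,1]$. The Cauchy--Schwarz inequality gives $\alpha_1^2\le\alpha_0\alpha_2$.
\end{proof}

\section{Sharpness}\label{S6}

\subsection{The number of jumps}
Part (a) of the next theorem shows that no point reached by $\lfloor d/2\rfloor$ atomic jumps can be left outside the closure of the domain.

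\begin{theorem}\label{T6.1}
In every dimension $d\ge2$, both parts of Theorem~\ref{T5.1} become false if the number of jumps is lowered by one. More precisely, the following hold.
\begin{enumerate}
\item[(a)] Let $\nu$ be a finite measure on $\RR^d_*$, and let $y\ne0$ be a sum of at most $\lfloor d/2\rfloor$ atoms of $\nu$, repetitions allowed. There are smooth functions $u_\epsilon\ge0$, bounded in $L^1(\Rd)$, such that $u_\epsilon(0)\to\infty$ as $\epsilon\searrow0$ and
\begin{equation*}
\Delta u_\epsilon-u_\epsilon+\int\bigl(u_\epsilon(\cdot+\xi)-u_\epsilon\bigr)\,\nu(\D\xi)\,=\,0\quad\text{outside }\bar B_\epsilon(y)\,.
\end{equation*}
\item[(b)] There is an operator satisfying Assumption~\ref{A2.1}, with one additive jump, for which the inequality of Theorem~\ref{T5.1}(b) with $r=\frac12$ and $f=0$ fails, for every $C$, among nonnegative solutions in $(0,5r^2)\times\cR_{\lfloor d/2\rfloor}(B_{2r})$.
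\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma(t,x)=(4\pi t)^{-d/2}\E^{-\abs x^2/(4t)}$.

(a) Write $y=y_1+\dots+y_j$ with $1\le j\le d/2$, and let $\bar\nu$ be the mass of $\nu$. Put $\cT u\df\int u(\cdot+\xi)\,\nu(\D\xi)$ and $G\df(1+\bar\nu-\Delta)^{-1}$. Let $\psi_\epsilon$ be a smooth probability density supported in $B_\epsilon(y)$, and define
\begin{equation*}
u_\epsilon\,\df\,\sum_{i\ge0}(G\cT)^i\psi_\epsilon\,.
\end{equation*}
The operator $G\cT$ is convolution with a positive measure of mass $\bar\nu/(1+\bar\nu)<1$. So the series converges with all its derivatives, and $\norm{u_\epsilon}_{L^1}=1+\bar\nu$. Also $(1+\bar\nu-\Delta-\cT)u_\epsilon=(1+\bar\nu-\Delta)\psi_\epsilon$, which vanishes outside $\bar B_\epsilon(y)$. The kernel of $G^j$ is
\begin{equation*}
\int_0^\infty\frac{t^{j-1}}{(j-1)!}\,\E^{-(1+\bar\nu)t}\,\Gamma(t,x)\,\D t\,,
\end{equation*}
and it tends to infinity as $x\to0$ because $j\le d/2$. Hence
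$u_\epsilon(0)\ge(G^j\psi_\epsilon)(y)\prod_i\nu(\{y_i\})\to\infty$,
while $\inf_{B_r}u_\epsilon\le(1+\bar\nu)/\abs{B_r}$. In particular, take $\nu=\delta_e$ with $\abs e=3$, and $y=\lfloor d/2\rfloor e$. For $\epsilon<1$ the equation then holds in $\cR_{\lfloor d/2\rfloor-1}(B_2)$.

(b) Let $j=\lfloor d/2\rfloor$, $\abs e=3$, and $\Ag u=a^{kl}\partial_{kl}u+u(\cdot+e)$. We shift time by $\frac32r^2$, so that $t\in(-\frac38,\frac78)$. The supremum is then taken over $\abs t\le\frac18$, and the infimum over $\frac38\le t\le\frac58$.

We have $\nabla^2\Gamma=t^{-1}\Gamma\,H(x/\sqrt t)$, where $H(y)=\frac14y\otimes y-\frac12I$. Since $d\ge2$, the Frobenius norm satisfies $\abs H\ge\frac12$. For $0<t\le1$ put $\ell(t)\df4+\log(1/t)$ and
\begin{equation*}
\tilde a(t,x)\,\df\,I-\frac{H(x/\sqrt t)}{\ell(t)\,\abs{H(x/\sqrt t)}^2}\,,
\end{equation*}
and let $\tilde a=I$ for $t\le0$. Then $\abs{\tilde a-I}\le\frac12$, and $\tilde a$ is continuous on $[-1,1]\times\Rd$. As $\ell'=-1/t$,
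\begin{equation}\label{E-log}
(\partial_t-\tilde a^{kl}\partial_{kl})(\ell\,\Gamma)\,=\,0\qquad\text{for }t>0\,.
\end{equation}
Using a cutoff function, choose $a$ equal to $\tilde a(t,x-je)$ on $B_1(je)$ and to $I$ outside $B_2(je)$. This matrix satisfies Assumption~\ref{A2.1}.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For small $\epsilon>0$ define
\begin{equation*}
h_{j+1}(t)=\epsilon^{-1}\chi'(t/\epsilon)\,\ell(t)\,,\qquad h_j(t)=\chi(t/\epsilon)\,\ell(t)\,,\qquad
h_i(t)=\int_0^th_{i+1}(t')\,\D t'\quad(0\le i<j)\,.
\end{equation*}
All these functions are nonnegative and vanish for $t\le\epsilon$. Set $u(t,x+ie)\df h_i(t)\Gamma(t,x)$ for $t>0$, $x\in B_1$ and $0\le i\le j+1$, and let $u=0$ elsewhere. The equation holds on $B_1(ie)$ for $i<j$ because $(\partial_t-\Delta)(h_i\Gamma)=h_{i+1}\Gamma$. It holds on $B_1(je)$ by \eqref{E-log}. These balls make up $\cR_j(B_1)$.

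Since $h_0\le\int_0^1\ell$, the function $u$ is bounded on $[\frac38,\frac58]\times B_1$ uniformly in $\epsilon$. On the other hand $u(3\epsilon,0)\ge c\,\epsilon^{j-d/2}\ell(3\epsilon)$ for some $c>0$, and this tends to infinity as $\epsilon\searrow0$.
\end{proof}

\subsection{Measurable diffusion matrices}
The proof of \eqref{E-key} needs a weak Harnack exponent of at least one, which is not available for measurable $a$. In that case no number of jumps suffices. The construction uses radial matrices of the type introduced in \cite{GS}.

\begin{theorem}\label{T6.2}
Let $d\ge2$ and $\abs e=5$. There are a bounded measurable uniformly elliptic matrix $a$, a bounded measurable function $c$, and a smooth function $u\ge1$ such that
\begin{equation*}
a^{ij}\partial_{ij}u+cu+u(\cdot+e)-u\,=\,0\quad\text{a.e.\ in }\Rd\,,
\end{equation*}
and $\sup_{B_r(ke)}u\big/\inf_{B_r(ke)}u\to\infty$ as $k\to\infty$, for every $r\in(0,1]$.
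\end{theorem}

\begin{proof}
Let $s_0=\frac14$ and $s_{k+1}=s_k^2$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\begin{equation*}
\psi_k(\rho)\df(\rho^2+s_k^2)^{-3/4}(\rho^2+s_k)^{-2}\,,\qquad
\phi_k(\rho)\df\int_\rho^\infty t\,\psi_k(t)\chi(t)\,\D t\,,
\end{equation*}
and $u(x)\df1+\sum_{k\ge0}\phi_k(\abs{x-ke})$.

Write $s=s_k$ and let $\rho\le1$. Since $t\psi_{k+1}(t)\le t^{-1/2}(t^2+s^2)^{-2}$, we have
\begin{equation*}
\phi_{k+1}(\rho)\,\le\,C(\rho+s)^{-7/2}\,\le\,C\psi_k(\rho)\,.
\end{equation*}
For $\rho\le2s$, integration over $[2s,3s]$ gives
\begin{equation*}
\phi_{k+1}(\rho)\,\ge\,c_2\,s^{-7/2}\,\ge\,c_2\,\psi_k(\rho)\,.
\end{equation*}
The constants $C$ and $c_2>0$ are absolute. These bounds show that $u(ke)\to\infty$, while $\inf_{B_r(ke)}u\le1+Cr^{-7/2}$ for $k\ge1$.

On $B_1(ke)$, with $\rho=\abs{x-ke}$, the Hessian of $u$ has the tangential eigenvalue $-\psi_k$ and the radial eigenvalue $\vartheta\psi_k$, where
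\begin{equation*}
\vartheta\,=\,\frac32\,\frac{\rho^2}{\rho^2+s^2}+\frac{4\rho^2}{\rho^2+s}-1\,.
\end{equation*}
Here $-1\le\vartheta\le\frac92$, and $\vartheta\ge\frac15$ for $\rho\ge2s$. Let $a$ have the radial eigenvalue $\alpha\df c_2/2$ and the tangential eigenvalue
\begin{equation*}
\beta\,\df\,\frac1{d-1}\Bigl(\alpha\vartheta+\frac{\phi_{k+1}}{\psi_k}\Bigr)\,.
\end{equation*}
Treating $\rho\le2s$ and $\rho>2s$ separately, we find $c_2/10\le(d-1)\beta\le C$. By construction $a^{ij}\partial_{ij}u=-\phi_{k+1}$. So the equation holds on $B_1(ke)$ with $c=\phi_k/u\in[0,1]$.

Outside these balls, the functions $u$, $\Delta u$ and $u(\cdot+e)$ are bounded. There we put $a=I$ and let the equation define $c$, which is bounded because $u\ge1$.
\end{proof}

\section{Convergence of expectations under Markov controls}\label{S7}

We turn to the model of \cite{APZ},
\begin{equation}\label{E-sde}
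\D X_t\,=\,b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t+\D L_t\,.
\end{equation}
Here $W$ is a Wiener process and $L$ is an independent compound Poisson process, whose L\'evy measure $\nu$ has mass $\bar\nu$ and a finite second moment. The compensator of $L$ is included in $b$. The control takes values in a compact metric space. The coefficients $b$ and $\sigma$ are continuous, locally Lipschitz in $x$ uniformly in the control, and of at most linear growth, and $\sigma$ is nonsingular. We put $a=\frac12\sigma\sigma^{\mathsf T}$.

Under a stationary Markov control $v$, equation \eqref{E-sde} has a unique strong solution \cite[Section~2]{APZ}. We denote its drift by $b_v$ and its transition semigroup by $P^v_t$. The control is \emph{stable} if the process is positive recurrent, and $\mu_v$ then denotes the invariant probability measure.

\begin{theorem}\label{T7.1}
Suppose that $\nu$ has compact support. For every $R>0$ there is a constant $C_R$ such that
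\begin{equation}\label{E-kernel}
P^v_1(x,\cdot)\,\le\,C_R\,P^v_2(y,\cdot)
\end{equation}
for all $x,y\in B_R$ and all stationary Markov controls $v$. If $v$ is stable, then
\begin{equation}\label{E-dom}
\mu_v(B_R)\,P^v_t(x,\cdot)\,\le\,C_R\,\mu_v\qquad\text{for }x\in B_R\,,\ t\ge1\,,
\end{equation}
and $P^v_tf\to\mu_v(f)$ as $t\to\infty$, uniformly on compact sets, for every $f\in L^1(\mu_v)$.
\end{theorem}

\begin{proof}
Let $0\le f\in C_c^\infty(\Rd)$ and $u(t,x)\df P_t^vf(x)$. The function $h(t,x)\df\int u(t,x+\xi)\,\nu(\D\xi)$ is bounded. Let $X^\circ$ be the diffusion without jumps. Conditioning on the first jump gives
\begin{equation*}
u(t,x)\,=\,\Exp_x\Bigl[\E^{-\bar\nu t}f(X_t^\circ)+\int_0^t\E^{-\bar\nu s}h(t-s,X^\circ_s)\,\D s\Bigr]\,.
\end{equation*}
On large balls, solve $\partial_tw=a^{ij}\partial_{ij}w+b_v^i\partial_iw-\bar\nu w+h$ in $W^{1,2}_{d+1}$, with initial value $f$ and zero lateral data \cite[Section~IV.9]{LSU}. By the It\^o--Krylov formula, these solutions are given by the same expression with $X^\circ$ killed on leaving the ball. So they increase to $u$. Interior estimates then show that $u$ is a nonnegative solution of $\partial_tu=\Ag u$ in $(0,\infty)\times\Rd$, where $\Ag$ is the generator under $v$.

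The set $\cR_{\lfloor d/2\rfloor+1}(B_{R+2})$ is bounded, so Assumption~\ref{A2.1} holds on it uniformly in $v$. Choose an integer $M$ so large that $r\df(2M)^{-1/2}$ exceeds $2R/M$. Apply Theorem~\ref{T5.1}(b) to consecutive points of the sequence $\bigl(1+\frac iM,\,x+\frac iM(y-x)\bigr)$, $0\le i\le M$. This gives $u(1,x)\le C_Ru(2,y)$, which proves \eqref{E-kernel}. Integrating in $y$ against $\mu_v$ and composing with $P^v_{t-1}$ yields \eqref{E-dom}.

By \eqref{E-kernel}, no two of the measures $P_2^v(y,\cdot)$ are mutually singular. For a Markov chain with an invariant probability measure $\mu_v$, this implies convergence to $\mu_v$ in total variation from $\mu_v$-almost every point \cite{KuS}. The total variation distance is nonincreasing in $t$. Hence $\norm{P_t^vf-\mu_v(f)}_{L^1(\mu_v)}\to0$ for bounded $f$. Since $P_t^v$ is a contraction of $L^1(\mu_v)$, the same is true for all $f\in L^1(\mu_v)$. Finally, \eqref{E-dom} gives
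\begin{equation*}
\mu_v(B_R)\,\sup_{B_R}\,\bigl|P^v_{t+1}f-\mu_v(f)\bigr|\,\le\,C_R\,\norm{P_t^vf-\mu_v(f)}_{L^1(\mu_v)}\,,
\end{equation*}
and $\mu_v(B_R)>0$ for large $R$.
\end{proof}

With unbounded jumps the conclusion can fail, even without a control. In the example below, one coordinate records the time of a large jump. A strong drift far from the origin records where the other coordinate was at that time.

\begin{theorem}\label{T7.2}
There is an uncontrolled positive recurrent model \eqref{E-sde} in $\RR^2$, with $\sigma=I$, a smooth drift of linear growth, and invariant law $\mu$, for which some smooth $f\ge0$ satisfies $\mu(f)<\infty$ and $\limsup_{t\to\infty}P_tf(0)=\infty$.
\end{theorem}

\begin{proof}
For each $k\ge1$ choose $\beta_k\in C_c^\infty(-\frac3k,\frac3k)$ with the following property. From any point with $\abs y\le\frac1k$ or $\abs y\ge\frac3k$, the solution of
\begin{equation}\label{E-Y}
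\D Y_t\,=\,\bigl(\beta_k(Y_t)-Y_t\bigr)\,\D t+\D W^2_t
\end{equation}
avoids $\{\pm\frac2k\}$ for $k+1$ units of time with probability at least $1-\frac1k$. A large multiple of a function that points away from $\pm\frac2k$ near these two points will do.

Put $\delta_k=k^{-3}$. We choose numbers $z_k$ inductively, subject to
\begin{equation*}
\sqrt{z_k}\,\ge\,4z_{k-1}\vee\norm{\beta_k}_\infty\vee\E^{k+3}\delta_k^{-1}\qquad(z_0\df1)
\end{equation*}
and to \eqref{E-Omega} below. Let $N^k$ be independent Poisson processes with rates $\lambda_k\df z_k^{-3}$. Let $\chi_k$ be smooth, with values in $[0,1]$, equal to $1$ on $[2\sqrt{z_k},2z_k]$ and supported in $[\sqrt{z_k},3z_k]$. These supports are disjoint. Consider
\begin{align*}
\D X^1_t&=-X^1_t\,\D t+\D W^1_t+\sum_kz_k\,\D N^k_t\,,\\
\D X^2_t&=\Bigl(-X^2_t+\sum_k\chi_k(X^1_t)\beta_k(X^2_t)\Bigr)\D t+\D W^2_t\,.
\end{align*}
The drift is smooth, with $\abs{\chi_k(x_1)\beta_k(x_2)}\le\abs{x_1}$, and $\sum_k\lambda_kz_k^2<\infty$. The generator satisfies $\Ag\abs x^2\le C-\abs x^2$, so the process is positive recurrent. The occupation times formula for $X^2$ gives $\mu\{x_2=0\}=0$.

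We compare the stationary process on $\RR$ with the process started from the origin at time $0$. In both cases
\begin{equation*}
X^1_t\,=\,\int^t\E^{s-t}\Bigl(\D W^1_s+\sum_jz_j\,\D N^j_s\Bigr)\,,
\end{equation*}
with lower limit $-\infty$ or $0$. In the second case negative times are ignored in what follows. Fix $k$, and let $\Xi$ be obtained from $X^1$ by removing, for each $j\ge k$, the contributions of the points of $N^j$ in $[-z_j,k]$. Let $\Omega_k$ be the event on which
\begin{itemize}
\item $N^j$ has no point in $[-z_j,k]$ for any $j>k$;
\item $N^k$ has at most one point in $[-z_k,k]$;
\item $\abs{\Xi_t}\le\sqrt{z_k}$ for $t\in[-1,k]$.
\end{itemize}
The first two conditions fail with probability at most $Cz_k^{-4}$. The part of $\Xi$ driven by $W^1,N^1,\dots,N^{k-1}$ has a supremum over $[-1,k]$ with a finite eighth moment. The supremum of the rest has mean at most $\sum_{j\ge k}\E^{1-z_j}$. So $\Prob(\Omega_k^c)\le C_kz_k^{-4}$, where $C_k$ depends only on $k$ and $z_1,\dots,z_{k-1}$. We may therefore require, for both processes, that
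\begin{equation}\label{E-Omega}
\Prob(\Omega_k^c)\,\le\,\lambda_k\delta_k/k\,.
\end{equation}

Suppose that $\Omega_k$ occurs and that $N^k$ has a point $T\in[-z_k,k]$. Then
\begin{equation}\label{E-clock}
\bigl|\E^kX^1_k/z_k-\E^T\bigr|\,\le\,\E^{-3}\delta_k\,.
\end{equation}
If there is no such point, \eqref{E-clock} holds with $0$ in place of $\E^T$. If $\abs T\le1$, then $\chi_k(X^1)=1$ on $[T,k]$, so $X^2$ solves \eqref{E-Y} on this interval. Define the open sets
\begin{equation*}
A_k\,\df\,\bigl\{x\,\colon\,\abs{\E^kx_1/z_k-1}<2\delta_k\,,\ \abs{x_2}<2/k\bigr\}\,.
\end{equation*}

Consider first the stationary process, with $k$ large. On $\Omega_k\cap\{X_k\in A_k\}$, inequality \eqref{E-clock} forces a point $T$ with $\abs T\le4\delta_k$. Moreover, either $\abs{X^2_T}<\frac3k$, or the solution of \eqref{E-Y} started from $X_T^2$ at time $T$ begins outside $(-\frac3k,\frac3k)$ and reaches $\{\pm\frac2k\}$ by time $k$. The compensation formula for $N^k$ and \eqref{E-Omega} give
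\begin{equation*}
\mu(A_k)\,\le\,8\lambda_k\delta_k\Bigl(\mu\bigl\{\abs{x_2}<\tfrac3k\bigr\}+\tfrac1k\Bigr)+\frac{\lambda_k\delta_k}k\,=\,o(\lambda_k\delta_k)\,.
\end{equation*}

Now start from the origin, and let $T$ be the first point of $N^k$. The drift is locally bounded and $\sqrt{\delta_k}=o(1/k)$. Hence
\begin{equation*}
\Prob\bigl(T\le\delta_k,\ \abs{X_T^2}\le\tfrac1k\bigr)
=\lambda_k\int_0^{\delta_k}\Prob\bigl(T>t,\ \abs{X_t^2}\le\tfrac1k\bigr)\,\D t=(1-o(1))\lambda_k\delta_k\,.
\end{equation*}
Given this event, the solution of \eqref{E-Y} started from $X^2_T$ stays in $(-\frac2k,\frac2k)$ until time $k$ with probability at least $1-\frac1k$. By \eqref{E-Omega} and \eqref{E-clock}, $P_k(0,A_k)\ge(1-o(1))\lambda_k\delta_k$.

Choose a subsequence $k_i$ with $\mu(A_{k_i})\le2^{-i}\lambda_{k_i}\delta_{k_i}$, and functions $f_i\in C_c^\infty(A_{k_i})$ with $0\le f_i\le1$ and $P_{k_i}f_i(0)\ge\frac12\lambda_{k_i}\delta_{k_i}$. The sets $A_k$ escape to infinity, so $f\df\sum_ii\,(\lambda_{k_i}\delta_{k_i})^{-1}f_i$ is smooth. It satisfies $\mu(f)\le\sum_ii\,2^{-i}$ and $P_{k_i}f(0)\ge i/2$.
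\end{proof}

\end{document}
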